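# Distributed constrained optimisation over cloud-based networks: interior-point round complexity with vector messages

Claude

*Autonomous unpublished manuscript*

**Abstract:** A cloud center and $n$ agents solve a convex program in $p$ variables. Agent $i$ owns $p_i$ variables together with a private objective function and constraint set, and the cloud center owns the coupling terms. Splitting methods exchange $O(p_i)$ numbers with agent $i$ per round, but can be slow. Interior-point methods need about $\sqrt p$ rounds, but send a $p_i\times p_i$ matrix in each. We show that both advantages can be had at once. For every feasible convex instance with bounded data, a deterministic algorithm reaches objective and consensus errors $\epsilon$ in $\tilde O(\sqrt p+\max_i p_i)$ rounds, with messages of $O(p_i\log(2p/\epsilon))$ bits. No smoothness, strong convexity or Slater point is needed. Local computations are assumed exact and are not counted. We also prove that, for every $\gamma>0$, any protocol with messages of a given polynomial length needs $p^{1/2-\gamma}$ rounds at accuracy $p^{-5}$, if $p$ is large and every $p_i$ lies between a large constant and $p/2$.

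**Keywords:** cloud computing; distributed optimisation; communication rounds; operator splitting; interior-point method; Gaussian width.

## 1 Introduction

This paper determines, up to small factors and for a wide range of agent sizes, how many rounds of communication a cloud-based multi-agent network needs to solve

$$\min\ \sum_{i=1}^n f_i(x_i)+h(x),\qquad s.t.\quad x_i\in\mathcal X_i,\ i=1,\dots,n,\qquad g_j(x)\le0,\ j=1,\dots,m. \tag{1}$$

Here $x=[x_1;\cdots;x_n]$ with $x_i\in\mathbb R^{p_i}$. We write $p=\sum_ip_i$ and $p_{\max}=\max_ip_i$. Only agent $i$ knows $f_i$ and $\mathcal X_i$, and only the cloud center knows $h$ and the $g_j$. In one *round*, the cloud center sends a message to every agent and receives a reply. Robot teams, resource allocation and power networks are typical applications (Hale et al., 2015; Xu et al., 2018).

Xu et al. (2018) argued that the traffic on a link should be proportional to the size of its own agent. They proposed an alternating direction method of multipliers (ADMM) and a primal-dual first-order (PDFO) method, in which agent $i$ sends $p_i$ numbers and receives $2p_i$ per round. We call messages of $O(p_i)$ numbers *vector messages*. Their analysis gives asymptotic convergence. It leaves open how few rounds are possible at this load when all parties make full use of their computing power.

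Three families of methods give partial answers. ADMM has an $O(1/\epsilon)$ bound on general convex problems (He and Yuan, 2012). Cutting-plane methods use vector messages and $\tilde O(p)$ rounds (Bertsimas and Vempala, 2004; Dong et al., 2022), where $\tilde O$ hides powers of $\log(2p/\epsilon)$. Interior-point methods need only $\tilde O(\sqrt p)$ iterations (Nesterov and Nemirovskii, 1994; Bubeck and Eldan, 2015). However, each iteration uses a Hessian from every agent, which gives $\tilde O(p_{\max}\sqrt p)$ rounds of vector messages.

Our main result replaces this product by a sum. For bounded, feasible convex problems, $\tilde O(\sqrt p+p_{\max})$ rounds of vector messages suffice (Theorem 1). With $\sqrt p$ agents of dimension $\sqrt p$, the bound drops from $\tilde O(p)$ to $\tilde O(\sqrt p)$. The result concerns communication only, and the local computations are heavy.

We complement it with a lower bound of $p^{1/2-\gamma}$ rounds for arbitrary randomised protocols, valid for agents above a constant dimension and no larger than $p/2$ (Theorem 2). When such agents also satisfy $p_{\max}\le\sqrt p$, vector messages are therefore almost as powerful as messages of polynomial length.

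Section 2 develops the algorithm. Section 3 states the two bounds, and Section 4 concludes. The proofs are in the appendices.

## 2 Rescaled splitting with vector messages

Section 2.1 derives the algorithm and Section 2.2 outlines it. Section 2.3 treats rounding, and Section 2.4 discusses related work.

### 2.1 Algorithm development

We scale the problem so that each $\mathcal X_i$ lies in the unit ball and $|f_i|\le1$ on $\mathcal X_i$. As in ADMM, the cloud center keeps a copy $y$ of $x$. Let $v^*$ be the optimal value of (1) and let $0<\epsilon\le1$. An *$\epsilon$-solution* consists of points $x_i\in\mathcal X_i$ held by the agents and a point $y$ held by the cloud center, such that

$$g_j(y)\le0\ \text{ for all } j,\qquad \|x-y\|\le\epsilon,\qquad \sum_if_i(x_i)+h(y)\le v^*+\epsilon. \tag{2}$$

**Conic form.** We search for $v^*$ by bisection. For a trial value $v$, define

$$\mathcal A_i=\{(x_i,t_i):x_i\in\mathcal X_i,\ f_i(x_i)\le t_i\le1\},$$

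$$\mathcal D_v=\Big\{((y_i,t_i))_i:\ \|y_i\|\le1,\ |t_i|\le1,\ g_j(y)\le0\ \text{for all }i,j,\ \ \sum_it_i+h(y)\le v\Big\}.$$

If $v\ge v^*$, then $\mathcal D_v$ meets $\prod_i\mathcal A_i$. Put $\eta=\epsilon/(8n)$, $N_i=p_i+2$ and $N=\sum_iN_i\le3p$. Agent $i$ and the cloud center respectively form the cones

$$K_i=\{t(a,1):t\ge0,\ \operatorname{dist}(a,\mathcal A_i)\le\eta\},\qquad \mathcal C=\{t((a_i,1))_i:t\ge0,\ a\in\mathcal D_v\}.$$

Let $K=\prod_iK_i\subset\mathbb R^N$. We write $K^*$ for the dual cone of $K$, and $\mathcal C^\circ=-\mathcal C^*$ for the polar cone of $\mathcal C$.

The parameters are

$$\Lambda=\lceil C_0\log 2N\rceil,\quad \mu=\frac\Lambda N,\quad \omega=\Lambda^c\sqrt N,\quad R=24\Lambda\omega,\quad \tau=\Lambda^2\omega,\quad E=\lceil70\tau\rceil,\quad T=E\Lambda. \tag{3}$$

Here $c$ is the absolute constant of Lemma 1 below, and $C_0$ is a sufficiently large absolute constant.

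**Centred pairs.** The function $\phi_i(s_i)=\log\int_{K_i}e^{-\langle u,s_i\rangle}du$ is smooth and convex on the interior of $K_i^*$, and tends to infinity at the boundary (Güler, 1996). Call $(u_i,s_i)$ *centred* if $u_i=-\mu\nabla\phi_i(s_i)$. In that case $u_i$ is interior to $K_i$, and homogeneity gives $\langle u_i,s_i\rangle=\mu N_i$. Centredness is preserved by a change of coordinates $(K_i,u_i,s_i)\mapsto(A_iK_i,A_iu_i,A_i^{-\top}s_i)$.

**Phases.** A phase starts from a *reference pair* $(u,s)$, each block of which is a convex combination of centred pairs. It produces a new reference pair $(u^+,s^+)$ and points $\hat u\in\mathcal C$, $\hat s\in\mathcal C^\circ$ with

$$\hat u+\tfrac12u-u^+\in K,\qquad \hat s+\tfrac12s-s^+\in K^*. \tag{4}$$

Thus a phase halves the part of the reference pair that the cloud center's cones do not account for.

The phase begins with a change of coordinates. Define

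$$U_i=\{u'\in K_i:\langle u',s_i\rangle\le1\},\qquad V_i=\{s'\in K_i^*:\langle u_i,s'\rangle\le1\}. \tag{5}$$

The Gaussian width of a set is $w(S)=\mathbb E\sup_{z\in S}\langle\zeta,z\rangle$, where $\zeta$ always denotes a standard Gaussian vector. Agent $i$ chooses coordinates in which

$$w(U_i)\le\omega,\qquad w(V_i)\le\omega, \tag{6}$$

and sends the matrix of this change, one row per round. The cloud center transforms $\mathcal C$ accordingly. No other matrix is sent during the phase.

**Splitting step.** Given a query point $(a,b)\in\mathbb R^{2N}$, agent $i$ receives $b_i-a_i$ and computes the centred pair

$$s_i^t=\arg\min_{s'}\ \mu\phi_i(s')+\tfrac12\|s'-b_i+a_i\|^2,\qquad u_i^t=s_i^t-b_i+a_i. \tag{7}$$

The superscript $t$ counts the queries of the phase. With $\mathcal P_{\mathcal C}$ denoting projection onto $\mathcal C$, the cloud center computes

$$\hat u^t=\mathcal P_{\mathcal C}(a+b),\qquad \hat s^t=a+b-\hat u^t,\qquad \xi^t=(s^t-\hat s^t,\ u^t-\hat u^t). \tag{8}$$

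We obtain (4) by averaging, once a convex combination of the $\xi^t$ has inner product at most $4\Lambda$ with every point of

$$Z=\{(u',s')\in K\times K^*:\langle u',s\rangle+\langle u,s'\rangle\le8\Lambda\}. \tag{9}$$

**Choosing the queries.** The difficulty is that the cloud center does not know $Z$. It works instead with a probability density on $\mathbb R^{2N}$ proportional to $e^{-Q(z)}\mathbf 1_P(z)$. Here $P$ is a convex body, and $Q$ is a quadratic whose Hessian is an orthogonal projection $\Pi$. The cloud center queries the mean $\bar z$ of this density and cuts $P$ through $\bar z$ with normal $\xi^t$.

Every $\Lambda$ queries form an *epoch*. At the end of epoch $k$, the cloud center reports the *drift* $d_k=\Pi\bar z$. Agent $i$ receives its two blocks of $d_k$, rounded to a vector $\tilde d_{k,i}\in\mathbb R^{2N_i}$.

The agents prevent the sum of the drifts from correlating with $Z$. Let $H_i$ be the support function of $U_i\times V_i$, and set

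$$F_i=\max\{H_i-\tau,0\},\qquad \tilde\theta_{k,i}=\sum_{l\le k}\tilde d_{l,i},\qquad \Sigma_{k,i}=25\Lambda^2I-\Lambda\sum_{l\le k}\tilde d_{l,i}\tilde d_{l,i}^\top .$$

At the start of epoch $k$, agent $i$ sends the *hint*

$$r_{k,i}=\nabla\Phi_{k-1,i}(\tilde\theta_{k-1,i}),\qquad\text{where}\quad \Phi_{k,i}(\theta)=\mathbb E\,F_i(\theta+\Sigma_{k,i}^{1/2}\zeta). \tag{10}$$

The cloud center stacks the hints into one vector. It then removes the curvature of $Q$ along that vector and along the last drift. This makes the next drift orthogonal to the stacked hint and to all earlier drifts.

*Remark 1:* The cuts force the total drift to have an inner product of order $T$ with every point of norm at most $R$ that survives them with a margin. The hints keep its inner product with every point of $Z$ at $\tilde O(\sqrt p)$, with no factor $\sqrt T$, because the drifts are orthogonal. Hence $T=\tilde O(\sqrt p)$ queries suffice.

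### 2.2 Algorithm outline

Algorithm 1 describes one phase. A tilde marks a rounded quantity, or one computed from rounded messages. The symbol $\bar z$ always denotes the mean of the current density, and $\Pi_{\mathcal F}$ is the orthogonal projection onto a subspace $\mathcal F$.

**Algorithm 1** One phase

1. The agents send changes of coordinates that achieve (6).
2. The cloud center sets $Q(z)=\frac12\|z\|^2$, $\Pi=I$, $P=\{\|z\|\le2R\}$ and $d_0=0$.
3. For $k=1,\dots,E$:
   - (a) The agents send the rounded hints $\tilde r_{k,i}$.
   - (b) The cloud center puts $\mathcal F=\operatorname{span}\{d_{k-1},\Pi\tilde r_k\}$. It subtracts $\frac12\|\Pi_{\mathcal F}(z-\bar z)\|^2$ from $Q(z)$, and subtracts $\Pi_{\mathcal F}$ from $\Pi$.
   - (c) Repeat $\Lambda$ times: round $\bar z$ to $(a,b)$, perform (7) and (8), and replace $P$ by $P\cap\{z:\langle\tilde\xi^t,z-\bar z\rangle\ge0\}$.
   - (d) The cloud center sets $d_k=\Pi\bar z$ and sends $\tilde d_{k,i}$ to every agent $i$.
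4. Let $\theta=\sum_kd_k$ and $Z'=\{z:\|z\|\le R,\ \langle\theta,z\rangle\le16\Lambda\tau\}$. The cloud center finds a probability vector $\lambda$ with $\sum_t\lambda_t\langle\tilde\xi^t,z\rangle\le3\Lambda$ on $Z'$. It rounds $\lambda$ to a probability vector $\tilde\lambda$ and sends it to the agents, one entry per round.
5. The agents set $(u^+,s^+)=\sum_t\tilde\lambda_t(u^t,s^t)$. The cloud center sets $(\hat u,\hat s)=\sum_t\tilde\lambda_t(\hat u^t,\hat s^t)$.

Algorithm 2 tests a trial value $v$. Its vectors are expressed in the original coordinates.

**Algorithm 2** Test of a trial value

1. If $\mathcal D_v$ is empty, reject $v$.
2. Agent $i$ starts from $s_i^{(0)}=(0,\dots,0,1)$ and its centred partner $u_i^{(0)}$. The cloud center sets $\ell^{(0)}=0$.
3. Run $J=\lceil\log_2(4N^2\Lambda/\eta)\rceil$ phases. After phase $j$, set $\ell^{(j)}=\hat u+\frac12\ell^{(j-1)}$.
4. Write $\ell^{(J)}=t((a_i,1))_i$ with $a\in\mathcal D_v$. If $t\ge1$, accept $v$ and return $a$. Otherwise reject $v$.

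The full algorithm bisects $[-n-1,n+1]$ to length at most $\epsilon/2$, testing the upper end first. It keeps the point $a=((y_i,t_i))_i$ of the last accepted value. Agent $i$ receives a rounded $a_i$, projects it onto $\mathcal A_i$, and takes the first $p_i$ coordinates as $x_i$.

### 2.3 Implementation issues

A bound on the count of transmitted numbers is meaningful only if their precision is also bounded. We round every transmitted number to a multiple of $\lceil2p/\epsilon\rceil^{-C_2}$, where the integer $C_2$ is an absolute constant chosen after $C_0$. Appendix B shows that all these numbers are bounded by a fixed polynomial in $2p/\epsilon$. Each therefore takes $O(\log(2p/\epsilon))$ bits, and a message on link $i$ contains at most $2N_i\le6p_i$ of them.

The local operations include integrating log-concave functions and solving convex programs. We assume that they are exact. We make no claim about running time, and the constants in (3) are not meant for practical use.

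### 2.4 Comparisons with existing works

For $n$ agents of equal dimension $q$, the numbers of rounds with vector messages compare as follows.

| Method | Rounds |
|---|---|
| ADMM | proportional to $1/\epsilon$ |
| Cutting planes | $\tilde O(nq)$ |
| Interior point, Hessians sent row by row | $\tilde O(q\sqrt{nq})$ |
| This paper | $\tilde O(q+\sqrt{nq})$ |

The gain over the better of the two high-accuracy bounds is $\min\{n,q\}$, up to logarithms. Dong et al. (2022) minimise the total number of oracle calls, and Ghadiri et al. (2024) the total number of bits. Their cuts are generated sequentially. We minimise rounds, and do not improve those totals.

Several ingredients are borrowed:

- Cuts built from two proximal steps come from projective splitting (Eckstein and Svaiter, 2008). Their final averaging is an accuracy certificate in the sense of Nemirovski et al. (2010).
- Projections alternate with rescalings in Chubanov (2015) and Peña and Soheili (2017). Lin et al. (2021) apply ADMM to barrier problems.
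- The hints are a form of following the perturbed leader with random playout (Kalai and Vempala, 2005; Rakhlin et al., 2012).
- The idea that width controls movement through nested convex sets comes from the Steiner point analysis of Bubeck et al. (2020).

A Steiner point requires one party to know the whole set. Our main new step is to divide this work between a cloud center that knows only the cuts and agents that know only their own blocks. Lemma 1 then allows one matrix per agent to serve for an entire phase.

The multi-round lower bounds of Arjevani and Shamir (2015) and Yarmoshik et al. (2024) restrict the form of the updates. Alon et al. (2015) and Assadi et al. (2019) allow arbitrary protocols, for matchings and low-dimensional linear programs respectively, and obtain sublogarithmic round bounds. Theorem 2 allows arbitrary protocols and is polynomial in $p$.

## 3 Round complexity

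### 3.1 Convergence analysis

We make two assumptions. The bounds in them only fix the units of $\epsilon$.

**Assumption 1:** *Each $\mathcal X_i$ is a nonempty compact convex subset of the unit ball. Each $f_i:\mathcal X_i\to[-1,1]$ is convex and continuous.*

**Assumption 2:** *The functions $h,g_1,\dots,g_m:\mathbb R^p\to\mathbb R$ are convex, $|h|\le1$ on the product of the agents' unit balls, and (1) is feasible.*

The following lemma supplies the coordinates in (6). Its proof, in Appendix A, uses the mean-width estimates of Milman (2015) and Bizeul and Klartag (2025).

**Lemma 1:** *There are absolute constants $C_1,c\ge1$ with the following property. If $(u_i,s_i)$ is a convex combination of centred pairs, then some invertible matrix $A$ satisfies*

$$\max\{w(AU_i),\ w(A^{-\top}V_i)\}\le C_1\mu^{-1/2}\log^c(2N_i).$$

For $C_0\ge2C_1$, the right hand side is at most $\omega/2$. The main theorem is proved in Appendix B.

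**Theorem 1:** *Under Assumptions 1 and 2, and with exact local computation, the deterministic algorithm of Section 2 finds an $\epsilon$-solution of (1) in*

$$O\Big(\big(p_{\max}+\sqrt p\,\log^{c+3}(2p)\big)\log^2(2p/\epsilon)\Big)$$

*rounds. Every message to or from agent $i$ has $O(p_i\log(2p/\epsilon))$ bits. The implied constants are absolute.*

The bound involves neither the number $m$ of global constraints nor any bound on Lagrange multipliers.

### 3.2 Lower bound

The next theorem, proved in Appendix C, places no restriction on the content of the messages.

**Theorem 2:** *For every $\gamma\in(0,1/2)$ and integer $b\ge1$, there is a constant $D$ such that the following holds for all sufficiently large $p$. Fix any dimensions with $\sum_ip_i=p$ and $D\le p_i\le p/2$. Suppose that a randomised protocol, with messages of at most $p^b$ bits, finds a $p^{-5}$-solution with probability at least $2/3$ on every instance satisfying Assumptions 1 and 2. Then it uses at least $p^{1/2-\gamma}$ rounds in the worst case.*

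The hard instances have zero objective functions and polyhedral constraints, and their global constraints are known to everyone. For $D\le p_i\le\sqrt p$ and $\epsilon=p^{-5}$, Theorems 1 and 2 differ by a factor $\tilde O(p^\gamma)$.

## 4 Conclusions

Messages of $O(p_i)$ numbers, the load chosen by Xu et al. (2018), suffice to solve bounded feasible convex programs in $\tilde O(\sqrt p+p_{\max})$ rounds when local computation is unrestricted. No smaller exponent of $p$ holds for agents of all constant dimensions, even with polynomially long messages.

Two questions remain. We have not shown that the term $p_{\max}$ is necessary when it exceeds $\sqrt p$. It would also be useful to reach the same number of rounds with cheap local operations.

## References

Alon, N., Nisan, N., Raz, R. and Weinstein, O. (2015) 'Welfare maximization with limited interaction', arXiv:1504.01780.

Arjevani, Y. and Shamir, O. (2015) 'Communication complexity of distributed convex learning and optimization', arXiv:1506.01900.

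Assadi, S., Karpov, N. and Zhang, Q. (2019) 'Distributed and streaming linear programming in low dimensions', arXiv:1903.05617.

Bertsimas, D. and Vempala, S. (2004) 'Solving convex programs by random walks', *Journal of the ACM*, Vol. 51.

Bizeul, P. and Klartag, B. (2025) 'Distances between non-symmetric convex bodies: optimal bounds up to polylog factors', arXiv preprint.

Bubeck, S. and Eldan, R. (2015) 'The entropic barrier: a simple and optimal universal self-concordant barrier', *Proceedings of COLT*.

Bubeck, S., Klartag, B., Lee, Y.T., Li, Y. and Sellke, M. (2020) 'Chasing nested convex bodies nearly optimally', *Proceedings of SODA*.

Chubanov, S. (2015) 'A polynomial projection algorithm for linear feasibility problems', *Mathematical Programming*, Vol. 153.

Dong, S., Jiang, H., Lee, Y.T., Padmanabhan, S. and Ye, G. (2022) 'Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity', arXiv:2208.03811.

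Eckstein, J. and Svaiter, B. (2008) 'A family of projective splitting methods for the sum of two maximal monotone operators', *Mathematical Programming*, Vol. 111.

Ghadiri, M., Lee, Y.T., Padmanabhan, S., Swartworth, W., Woodruff, D. and Ye, G. (2024) 'Improving the bit complexity of communication for distributed convex optimization', arXiv:2403.19146.

Güler, O. (1996) 'Barrier functions in interior point methods', *Mathematics of Operations Research*, Vol. 21.

Hale, M., Nedić, A. and Egerstedt, M. (2015) 'Cloud-based centralized/decentralized multi-agent optimization with communication delays', *Proceedings of IEEE CDC*.

He, B. and Yuan, X. (2012) 'On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method', *SIAM Journal on Numerical Analysis*, Vol. 50.

Kalai, A. and Vempala, S. (2005) 'Efficient algorithms for online decision problems', *Journal of Computer and System Sciences*, Vol. 71.

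Lim, Y. and Pálfia, M. (2012) 'Matrix power means and the Karcher mean', *Journal of Functional Analysis*, Vol. 262.

Lin, T., Ma, S., Ye, Y. and Zhang, S. (2021) 'An ADMM-based interior-point method for large-scale linear programming', *Optimization Methods and Software*, Vol. 36.

Lovász, L. and Vempala, S. (2007) 'The geometry of logconcave functions and sampling algorithms', *Random Structures and Algorithms*, Vol. 30.

Milman, E. (2015) 'On the mean-width of isotropic convex bodies and their associated $L_p$-centroid bodies', *International Mathematics Research Notices*.

Nemirovski, A., Onn, S. and Rothblum, U. (2010) 'Accuracy certificates for computational problems with convex structure', *Mathematics of Operations Research*, Vol. 35.

Nesterov, Y. and Nemirovskii, A. (1994) *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM.

Nisan, N. and Wigderson, A. (1993) 'Rounds in communication complexity revisited', *SIAM Journal on Computing*, Vol. 22.

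Peña, J. and Soheili, N. (2017) 'Solving conic systems via projection and rescaling', *Mathematical Programming*, Vol. 166.

Rakhlin, A., Shamir, O. and Sridharan, K. (2012) 'Relax and randomize: from value to algorithms', *Proceedings of NIPS*.

Xu, W., Ling, Q., Li, Y. and Wang, M. (2018) 'Distributed constrained optimisation over cloud-based multi-agent networks', *International Journal of Sensor Networks*, Vol. 28, pp.43–56.

Yarmoshik, D., Rogozin, A., Kiselev, N., Dorin, D., Gasnikov, A. and Kovalev, D. (2024) 'Decentralized optimization with coupled constraints', arXiv:2407.02020.

## Appendix A: Proof of Lemma 1

We use three standard properties of a compact set $S$ containing the origin.

- **(W1)** $w(MS)\le\|M\|w(S)$. Indeed, $\|M\|\zeta$ is distributed as $M^\top\zeta$ plus an independent Gaussian of mean zero, so Jensen's inequality applies.
- **(W2)** $S$ lies in the ball of radius $3w(S)$ about the origin, because $w(S)\ge\|z\|/\sqrt{2\pi}$ for $z\in S$.
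- **(W3)** If $S$ lies in the ball of radius $\rho$ about the origin, its support function $H$ is $\rho$-Lipschitz. Gaussian concentration gives $\mathbb P(H(\zeta)\ge w(S)+\rho t)\le e^{-t^2/2}$. For $k$ such sets, the expected maximum of the support functions is at most the largest width plus $\rho\sqrt{2\log k}$.

We also use the following result, which combines the $M^*$-estimate of Milman (2015) with the $M$-estimate of Bizeul and Klartag (2025).

**Fact A:** *There are absolute constants $C,\alpha$ such that the following holds. Let $B\subset\mathbb R^k$ be a convex body, not necessarily symmetric, whose uniform distribution has mean zero and covariance a multiple of the identity. Then $B$ and its polar body satisfy $w(B)w(B^\circ)\le Ck\log^\alpha(2k)$.*

We drop the index $i$, put $d=N_i$, and write $U(s)$ and $V(u)$ for the sets in (5).

*Step 1.* Suppose that $(u,s)$ is centred. Choose linear coordinates in which $s$ is the last unit vector and $K$ is the cone over $B\times\{1\}$, where $B$ satisfies the hypothesis of Fact A and $w(B)=1$. The point $u/\mu$ is the mean of the density proportional to $e^{-\langle\cdot,s\rangle}$ on $K$, so $u=(0,\mu d)$. Hence

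$$U(s)=\operatorname{conv}\big(\{0\}\cup(B\times\{1\})\big),\qquad V(u)=\frac1{\mu d}\operatorname{conv}\big(\{0\}\cup((-B^\circ)\times\{1\})\big).$$

It follows that $w(U(s))\le2$ and $w(V(u))\le(C\log^\alpha(2d)+1)/\mu$. After a scalar change of coordinates, both widths are at most

$$\omega_0=\sqrt{2(C\log^\alpha(2d)+1)/\mu}.$$

*Step 2.* Let $(u,s)=\sum_t\lambda_t(u^t,s^t)$, where the pairs are centred. By Carathéodory's theorem, at most $2d+1$ terms are needed. Let $A_t$ be the matrix that Step 1 gives for the $t$-th pair, and put $M_t=A_t^\top A_t$.

There is a positive definite $M$ with

$$\sum_t\lambda_t(M^{-1/2}M_tM^{-1/2})^{1/2}=I.$$

This is the power mean of order $1/2$ of Lim and Pálfia (2012). Its existence also follows from Brouwer's theorem. Indeed, with $\#$ denoting the matrix geometric mean, the map $M\mapsto\sum_t\lambda_t\,M\#M_t$ preserves any interval $aI\preceq M\preceq bI$, $a>0$, that contains all the $M_t$.

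Put $A=M^{1/2}$ and $S_t=(A^{-1}M_tA^{-1})^{1/2}$. Then $\sum_t\lambda_tS_t=I$, and $S_tA$ is an orthogonal matrix times $A_t$. So $S_tAU(s^t)$ and $S_t^{-1}A^{-1}V(u^t)$ have widths at most $\omega_0$.

*Step 3.* Let $H_t\ge0$ be the support function of $S_tAU(s^t)$. For $u'\in K$,

$$\langle\zeta,Au'\rangle=\sum_t\lambda_t\langle\zeta,S_tAu'\rangle\le\sum_t\lambda_tH_t(\zeta)\langle u',s^t\rangle\le\langle u',s\rangle\max_tH_t(\zeta).$$

By (W2) and (W3),

$$w(AU(s))\le\omega_1:=\omega_0\big(1+3\sqrt{2\log(2d+1)}\big).$$

The same argument gives $w(S'A^{-1}V(u))\le\omega_1$ for $S'=\sum_t\lambda_tS_t^{-1}$. Since $S_t^{-1}\succeq2I-S_t$, we have $S'\succeq I$. Now (W1) gives $w(A^{-1}V(u))\le\omega_1$. As $A$ is symmetric, this proves the lemma. □

## Appendix B: Proof of Theorem 1

Choose $C_0\ge2C_1$ so large that, for every $N$,

$$\Lambda\ge35^2,\qquad \log(27R^2)\le\frac\Lambda5,\qquad Te^{-\Lambda}\le\frac18,\qquad N\big(25\Lambda\omega e^{-\Lambda/2}+140E\omega\sqrt\Lambda\,e^{-\Lambda/4}\big)\le1. \tag{B1}$$

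This is possible because $N\le e^{\Lambda/C_0}$, while $\omega,R,E,T$ are at most $\sqrt N$ times fixed polynomials in $\Lambda$.

Below, "by rounding" means that we compare expressions in polynomially many, polynomially bounded quantities, and that $C_2$ is large enough to make their difference at most $1$.

We first analyse a single phase.

**Lemma 2:** *If (6) holds, then Algorithm 1 is well defined and its output satisfies (4). In the coordinates of the phase, $\|u^+\|,\|s^+\|\le8R$, and all numbers sent after Line 1 are bounded by a polynomial in $N$.*

*Proof of Lemma 2:* There are five steps.

*Step 1 (the cuts).* Consider a query $(a,b)$. Its norm is at most $3R$. Put $e=u^t-a=s^t-b$ and $\hat e=\hat u^t-a=b-\hat s^t$. Then

$$\xi^t=(e+\hat e,\ e-\hat e),\qquad \|\xi^t\|^2=2\|e\|^2+2\|\hat e\|^2.$$

Centredness gives $\langle a+e,b+e\rangle=\mu N=\Lambda$. Moreau's decomposition gives $\hat s^t\in\mathcal C^\circ$ and $\langle a+\hat e,b-\hat e\rangle=0$. Subtracting the two identities yields

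$$\langle\xi^t,(a,b)\rangle=\Lambda-\tfrac12\|\xi^t\|^2.$$

Hence $\|\xi^t\|\le7R$ and $\|u^t\|,\|s^t\|\le8R$.

Let $\bar z^t$ be the mean from which this query was obtained. By rounding,

$$\big|\langle\tilde\xi^t,\bar z^t\rangle+\tfrac12\|\tilde\xi^t\|^2-\Lambda\big|\le1.$$

In particular $\tilde\xi^t\ne0$. Moreover, every $z^*$ with $\langle\tilde\xi^t,z^*\rangle\ge3\Lambda$ satisfies

$$\langle\tilde\xi^t,z^*-\bar z^t\rangle\ge\Lambda+\tfrac12\|\tilde\xi^t\|^2\ge\sqrt{2\Lambda}\,\|\tilde\xi^t\|. \tag{B2}$$

*Step 2 (the density).* Just before Line 3(b) of epoch $k$, we have $\Pi\bar z=d_{k-1}\in\mathcal F\subseteq\operatorname{range}\Pi$. Hence $\Pi_{\mathcal F}\bar z=d_{k-1}$. By induction, after that line,

$$Q(z)=\tfrac12\|\Pi z\|^2+\sum_{l<k}\big(\langle d_l,z\rangle-\tfrac12\|d_l\|^2\big). \tag{B3}$$

The new $\Pi$ annihilates $d_1,\dots,d_{k-1}$ and $\tilde r_k$. So $d_k$ is orthogonal to all these vectors.

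For $\nu$ in the range of $\Pi$, the function $-Q(z)+\langle\nu,z\rangle-\frac12\|\nu\|^2$ is jointly concave in $(z,\nu)$. By Prékopa's theorem, the logarithm of the integral of its exponential over $z\in P$ is concave in $\nu$. Comparison with the tangent at $\nu=0$ shows that, for $z$ drawn from the current density,

$$\mathbb E\,e^{\langle\nu,z-\bar z\rangle}\le e^{\|\nu\|^2/2}\qquad(\nu\in\operatorname{range}\Pi). \tag{B4}$$

Suppose that another probability density, with mean $z'$, is at most $e^\kappa$ times the current one. Jensen's inequality and (B4) give $\langle\nu,z'-\bar z\rangle\le\kappa+\|\nu\|^2/2$. Taking $\nu=\Pi(z'-\bar z)$, we get

$$\|\Pi(z'-\bar z)\|\le\sqrt{2\kappa}. \tag{B5}$$

We now track the mass $\mathcal I=\int_Pe^{-Q}$, which is initially at most $(2\pi)^N$. Line 3(b) multiplies it by $\mathbb E\exp(\frac12\|\Pi_{\mathcal F}(z-\bar z)\|^2)$. Put $\beta=1-1/(16R^2)$. Since $\|z-\bar z\|\le4R$ and $\dim\mathcal F\le2$, (B4) bounds this factor by

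$$e^{1/2}\,\mathbb E_z\mathbb E_\zeta\,e^{\sqrt\beta\langle\Pi_{\mathcal F}\zeta,\,z-\bar z\rangle}\le e^{1/2}\,\mathbb E_\zeta\,e^{\beta\|\Pi_{\mathcal F}\zeta\|^2/2}\le\frac{e^{1/2}}{1-\beta}\le27R^2\le e^{\Lambda/5}.$$

A halfspace whose boundary passes through the mean of a log-concave density has probability between $1/e$ and $1-1/e$. This is Grünbaum's inequality; see Lovász and Vempala (2007). As $1-1/e\le e^{-0.45}$, every epoch multiplies $\mathcal I$ by at most $e^{-\Lambda/4}$. At the end of the phase,

$$\mathcal I\le(2\pi)^Ne^{-E\Lambda/4}. \tag{B6}$$

To bound $d_k$, apply (B5) to the density just after Line 3(b). The density just before that line is at most $e^{\Lambda/5}$ times it, and has a mean annihilated by the new $\Pi$. The density after the $\Lambda$ cuts is at most $e^\Lambda$ times it. Therefore

$$\|d_k\|\le\sqrt{2\Lambda/5}+\sqrt{2\Lambda}\le3\sqrt\Lambda. \tag{B7}$$

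*Step 3 (a lower bound on the total drift).* Suppose that $\|z^*\|\le R$ and $\langle\tilde\xi^t,z^*\rangle\ge3\Lambda$ for all $t$. Let $Q,\Pi,P,\bar z$ have their final values. Put

$$\nu=\Pi(z^*-\bar z),\qquad Q'(z)=Q(z)-\langle\nu,z-\bar z\rangle.$$

By (B4), $\int_Pe^{-Q'}\le\mathcal Ie^{\|\nu\|^2/2}$.

By (B2), the point $z^*+\zeta$ violates some cut with probability at most $Te^{-\Lambda}\le1/8$. It leaves the initial ball with probability at most $2N/R^2\le1/8$. So with probability at least $1/4$, both $z^*+\zeta\in P$ and $\langle\nabla Q'(z^*),\zeta\rangle\le0$. On this event, $Q'(z^*+\zeta)\le Q'(z^*)+\frac12\|\zeta\|^2$. Consequently

$$\int_Pe^{-Q'}\ge\tfrac14(2\pi)^Ne^{-Q'(z^*)}=\tfrac14(2\pi)^Ne^{-Q(z^*)+\|\nu\|^2}.$$

Together with (B6), the two bounds give $Q(z^*)-\frac12\|\nu\|^2\ge E\Lambda/4-\log4$. Since $\nu=\Pi z^*-d_E$, equation (B3) shows that the left hand side equals $\langle\theta,z^*\rangle-\frac12\sum_k\|d_k\|^2$. Hence

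$$\langle\theta,z^*\rangle\ge E\Lambda/4-\log4>16\Lambda\tau. \tag{B8}$$

*Step 4 (an upper bound on the total drift).* The drifts are orthogonal, so by (B7) the matrix with columns $d_1,\dots,d_k$ has norm at most $3\sqrt\Lambda$. Restricting to agent $i$ and rounding leaves the norm at most $4\sqrt\Lambda$. Thus $\Sigma_{k,i}\succeq9\Lambda^2I$, so $\Phi_{k,i}$ is well defined and smooth.

By (6) and (W2), the set $U_i\times V_i$ has width at most $2\omega$ and radius at most $5\omega$. The functions $H_i$, $F_i$ and $\Phi_{k,i}$ are therefore convex and $5\omega$-Lipschitz. In particular $\|r_{k,i}\|\le5\omega$.

Fix $k$ and $i$. The function $\psi(t)=\Phi_{k,i}(\tilde\theta_{k-1,i}+t\tilde d_{k,i})$ is convex and Lipschitz with constant $L=20\omega\sqrt\Lambda$. Let $\chi$ be a standard Gaussian scalar. Since $\Sigma_{k-1,i}=\Sigma_{k,i}+\Lambda\tilde d_{k,i}\tilde d_{k,i}^\top$, Gaussian integration by parts gives

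$$\Phi_{k-1,i}(\tilde\theta_{k-1,i})+\langle r_{k,i},\tilde d_{k,i}\rangle=\mathbb E\psi(\sqrt\Lambda\chi)+\mathbb E\psi'(\sqrt\Lambda\chi)=\mathbb E\big[(1+\chi/\sqrt\Lambda)\,\psi(\sqrt\Lambda\chi)\big].$$

Write $\psi(t)=\psi(1)+\psi'(1)(t-1)+\Delta(t)$, where $0\le\Delta(t)\le2L|t-1|$. The affine part contributes exactly $\psi(1)$ to the last expectation. The remainder contributes negatively only when $\chi<-\sqrt\Lambda$, and there the integrand is at least $-4L\chi^2$. By the Cauchy–Schwarz inequality, its contribution is at least $-4\sqrt3\,Le^{-\Lambda/4}$. Hence

$$\Phi_{k,i}(\tilde\theta_{k,i})\le\Phi_{k-1,i}(\tilde\theta_{k-1,i})+\langle r_{k,i},\tilde d_{k,i}\rangle+140\,\omega\sqrt\Lambda\,e^{-\Lambda/4}. \tag{B9}$$

By (B1), $\tau\ge5\Lambda(2\omega+5\omega\sqrt\Lambda)$. So (W3) gives

$$\Phi_{0,i}(0)\le25\Lambda\omega\int_{\sqrt\Lambda}^\infty e^{-t^2/2}dt\le25\Lambda\omega e^{-\Lambda/2}.$$

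Since $\langle\tilde r_k,d_k\rangle=0$ for all $k$, we have $\sum_{k,i}\langle r_{k,i},\tilde d_{k,i}\rangle\le1$ by rounding. Sum (B9) over $k$ and $i$, and use (B1) together with $F_i\le\Phi_{E,i}$, which is Jensen's inequality. This yields $\sum_iF_i(\tilde\theta_{E,i})\le2$.

By rounding once more, $H_i(\theta_i)\le\tau+3\le2\tau$ for every $i$. For $z=(u',s')\in Z$, we conclude that

$$\langle\theta,z\rangle\le\sum_iH_i(\theta_i)\big(\langle u_i',s_i\rangle+\langle u_i,s_i'\rangle\big)\le16\Lambda\tau.$$

Similarly, (W2) gives $\|z\|\le3\omega\cdot8\Lambda=R$. Thus $Z\subseteq Z'$.

*Step 5 (the certificate).* By (B8), every $z\in Z'$ has $\min_t\langle\tilde\xi^t,z\rangle<3\Lambda$. The minimax theorem supplies the vector $\lambda$ of Line 4. The cloud center can find it alone, because it knows $Z'$. By rounding,

$$\langle s^+-\hat s,u'\rangle+\langle u^+-\hat u,s'\rangle=\sum_t\tilde\lambda_t\langle\xi^t,(u',s')\rangle\le4\Lambda\qquad\text{for all }(u',s')\in Z.$$

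Taking $s'=0$ and scaling $u'$ gives $\langle s^+-\hat s,u'\rangle\le\frac12\langle s,u'\rangle$ for all $u'\in K$. This is the second inclusion in (4). Taking $u'=0$ gives the first. □

*Proof of Theorem 1:* We check the message lengths, the test and the bisection in turn.

*Message lengths.* Apart from the final points $a_i$, which have norm at most $\sqrt2$, Lemma 2 leaves only the matrices of Line 1. Here "polynomial" means polynomial in $2p/\epsilon$. We claim that, in the coordinates in force before Line 1, both $U_i$ and $V_i$ contain balls of inverse polynomial radius.

A set $S$ containing a ball of radius $\rho$ has $w(AS)\ge\rho\|A\|/2$. So the claim implies that the matrix of Lemma 1 and its inverse have polynomial norms. By (W1), rounding that matrix increases the widths by a factor of at most $2$, which gives (6).

In the first phase, $K_i$ contains the ball of radius $\eta/4$ about $(a,1)$ for any $a\in\mathcal A_i$. Also, $K_i^*$ contains the ball of radius $1/2$ about $s_i^{(0)}$. Since $\|s_i^{(0)}\|=1$ and $\|u_i^{(0)}\|\le2\Lambda$, the claim follows by scaling these balls.

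For a later phase, work in the coordinates of the preceding one, whose reference pair we call $(u,s)$. We have $\langle u_i,s_i\rangle\le64R^2$. This holds initially, is maintained by Lemma 2, and does not depend on coordinates. By (6) and (W2),

$$\|u'\|\le3\omega\langle u',s_i\rangle\ \text{ on }K_i,\qquad \|s'\|\le3\omega\langle u_i,s'\rangle\ \text{ on }K_i^*.$$

Thus $\|u_i\|,\|s_i\|\le192\omega R^2$, and the balls of radius $1/(3\omega)$ about $u_i$ and $s_i$ lie in $K_i$ and $K_i^*$ respectively. As $\|u^+\|,\|s^+\|\le8R$, scaling these balls proves the claim.

*An accepted test returns a nearly feasible point.* Return to the original coordinates, and let $(u^{(j)},s^{(j)})$ be the reference pair after $j$ phases. Iterating (4) gives $\ell^{(J)}\in\mathcal C$ and some $\ell^\circ\in\mathcal C^\circ$ with

$$\ell^{(J)}+2^{-J}u^{(0)}-u^{(J)}\in K,\qquad \ell^\circ+2^{-J}s^{(0)}-s^{(J)}\in K^*. \tag{B10}$$

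Let $\mathcal B_i$ be the closed $\eta$-neighbourhood of $\mathcal A_i$. It has diameter at most $4$. We have $2^{-J}u_i^{(0)}=\kappa_i(c_i,1)$, where $c_i$ is the centroid of $\mathcal B_i$ and $\kappa_i=2^{-J}\mu N_i\le\eta/4$.

Suppose that $t\ge1$ in Algorithm 2. By (B10), the point $a_i'=(ta_i+\kappa_ic_i)/(t+\kappa_i)$ lies in $\mathcal B_i$. Since $\|a_i-a_i'\|=(\kappa_i/t)\|a_i'-c_i\|\le\eta$, we get

$$\operatorname{dist}(a_i,\mathcal A_i)\le2\eta. \tag{B11}$$

*Every $v\ge v^*$ is accepted.* Take $a^*\in\mathcal D_v\cap\prod_i\mathcal A_i$, and put $u^*=((a_i^*,1))_i\in\mathcal C\cap K$. By (B10),

$$\langle u_1^*,s_1^{(J)}\rangle\le\langle u^*,s^{(J)}\rangle\le2^{-J}n.$$

Write $\operatorname{ht}$ for the last coordinate. We have $\|u'\|\le2\operatorname{ht}(u')$ on $K_1$, and $\|s'\|\le(4/\eta)\langle u_1^*,s'\rangle$ on $K_1^*$. So every centred pair of agent 1 satisfies

$$\operatorname{ht}(u')\,\langle u_1^*,s'\rangle\ge\mu N_1\eta/8\ge\eta/N.$$

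By the Cauchy–Schwarz inequality, convex combinations of centred pairs satisfy the same bound. Hence $\operatorname{ht}(u_1^{(J)})\ge2^J\eta/N^2\ge2$. The first inclusion in (B10) now gives $t\ge2-\kappa_1\ge1$.

*Bisection.* We have $|v^*|\le n+1$, and every rejected value is below $v^*$. So the last accepted value is at most $v^*+\epsilon/2$. Its point $a$ is sent with error at most $\eta$ per agent. By (B11), agent $i$ ends with a point of $\mathcal A_i$ within $4\eta$ of $(y_i,t_i)$. Therefore $g_j(y)\le0$ for all $j$, and

$$\|x-y\|\le4\eta\sqrt n\le\epsilon,\qquad \sum_if_i(x_i)+h(y)\le v^*+\epsilon/2+4\eta n=v^*+\epsilon.$$

There are $O(\log(2p/\epsilon))$ tests, each with $J=O(\log(2p/\epsilon))$ phases. A phase takes $O(p_{\max}+T)$ rounds, and $T=O(\sqrt p\log^{c+3}(2p))$. □

## Appendix C: Proof of Theorem 2

The notation of this appendix is independent of Appendices A and B. We reduce from pointer chasing. Alice and Bob hold maps $\varphi_0$ and $\varphi_1$ from a set $S$ of size $M$ to itself. Starting from a fixed state $\pi_0^*$, define $\pi^*_{t+1}=\varphi_{t\bmod2}(\pi_t^*)$.

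**Fact C** (Nisan and Wigderson, 1993): *A public-coin protocol that finds $\pi_k^*$ with probability at least $2/3$, using fewer than $k$ messages, communicates $\Omega(M/k^2-k\log M)$ bits.*

*Step 1 (parameters).* Choose an integer $L$ with $L/(2L+12)>1/2-\gamma$. Put $r=(2L+13)(b+3)$ and $D=2r+2$. Let $q$ be the largest prime with $4q^{2L+12}\le p/(8D)$, and let $q'$ be a prime in $[q^6,2q^6]$.

Set $k=q^L$ and $S=\{0,\dots,q-1\}^r$. By Bertrand's postulate, $q=\Theta(p^{1/(2L+12)})$. For large $p$ we therefore have

$$2p^{1/2-\gamma}<k\le\sqrt p,\qquad M=q^r\ge p^{b+3}.$$

Read a state $\sigma\in S$ as the coefficient list of a polynomial. Write $\sigma[j]$ for its value at $j\in\mathbb F_q$, and $\sigma\langle j\rangle$ for its value at $j\in\mathbb F_{q'}$. Over either field, distinct states agree at fewer than $r$ points.

*Step 2 (the instance).* For $\sigma,\sigma'\in S$, define

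$$X(\sigma,\sigma')=\big(\sigma,\ \sigma',\ rq^2\|\sigma\|^2-\|\sigma'\|^2,\ 1\big)\in\mathbb R^D.$$

For each step $t\in\{0,\dots,k-1\}$, there is a linear form $Y_t$ on $\mathbb R^D$ with

$$Y_t(X(\sigma,\sigma'))=rq^2\|\sigma-\pi_t^*\|^2-\|\sigma'-\pi_{t+1}^*\|^2. \tag{C1}$$

If $\sigma\ne\pi_t^*$, this value lies in $[0,r^2q^4]$. If $\sigma=\pi_t^*$, it is zero when $\sigma'=\pi_{t+1}^*$ and at most $-1$ otherwise. For large $p$, all the vectors $X(\sigma,\sigma')$ and forms $Y_t$ have norm at most $p$.

A *site* is a block of $D$ coordinates, indexed by an element of $\{0,\dots,k-1\}\times\mathbb F_{q'}^2\times\mathbb F_q^L$. There are at most $4q^{2L+12}\le p/(8D)$ sites. A *path* is any sequence of states $\pi=(\pi_0,\dots,\pi_k)$ with $\pi_0=\pi_0^*$. At step $t$, it visits the $q'$ sites

$$(t,\ j,\ \pi_t\langle j\rangle,\ c_1,\dots,c_L),\qquad j\in\mathbb F_{q'},\qquad\text{where}\quad c_l=\pi_{q^l\lfloor t/q^l\rfloor}\big[\lfloor t/q^{l-1}\rfloor\bmod q\big].$$

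Let $X^\pi$ be the vector that equals $X(\pi_t,\pi_{t+1})$ at the sites visited at step $t$, for every $t$, and is zero elsewhere.

Since $p_i\le p/2$, the agents can be split into two groups, each of total dimension at least $p/4$. Agent $i$ has room for $\lfloor p_i/D\rfloor\ge p_i/(2D)$ sites. So the first group can hold all sites with even $t$, and the second all sites with odd $t$. Unused coordinates are fixed at zero.

The local constraints require each site of step $t$ to lie in

$$p^{-2}\operatorname{conv}\big(\{0\}\cup\{X(\sigma,\varphi_{t\bmod2}(\sigma)):\sigma\in S\}\big).$$

The global constraints are linear inequalities describing the polytope $p^{-2}\operatorname{conv}\{X^\pi:\pi\text{ is a path}\}$. This polytope does not depend on $\varphi_0$ or $\varphi_1$. All objective functions are zero. The point $p^{-2}X^{\pi^*}$ is feasible, and Assumptions 1 and 2 hold.

*Step 3 (a separating form).* Let $Y$ be the linear form that sums $Y_t$ over the sites visited by $\pi^*$ at step $t$, for all $t$. By (C1), $Y\ge0$ on $\prod_i\mathcal X_i$ and $Y(X^{\pi^*})=0$. Also $\|Y\|\le p^2$. We claim that

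$$Y(X^\pi)\le-1\qquad\text{for every path }\pi\ne\pi^*. \tag{C2}$$

A *block of level $l$* is a set of $q^l$ consecutive steps starting at a multiple of $q^l$. Its *score* is the sum of $Y_t(X(\pi_t,\pi_{t+1}))$ over the pairs $(t,j)$ such that $t$ is in the block and the entries $\pi_t\langle j\rangle,c_1,\dots,c_l$ agree with those of $\pi^*$. The single block of level $L$ has score $Y(X^\pi)$.

Put $\alpha_l=r^{l+3}q^4$. For large $p$, we have $-q'+q\sum_{l<L}\alpha_l\le-1$. We prove three statements about a block of level $l$, by induction on $l$.

- (i) If the two paths enter the block in different states, its score is at most $\alpha_l$.
- (ii) If they agree throughout the block, including its final state, its score is zero.
- (iii) In the remaining case, its score is at most $-q'+q\sum_{l'<l}\alpha_{l'}$.

In particular, every block of level $l$ scores at most $\alpha_l$.

For $l=0$, the statements follow from (C1). Different states share fewer than $r$ indices $j$, and equal states share all $q'$ of them.

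For $l\ge1$, the score is the sum of the scores of those sub-blocks of level $l-1$ on which $c_l$ agrees. In case (i), there are fewer than $r$ such sub-blocks, each scoring at most $\alpha_{l-1}$. Case (ii) is immediate. In case (iii), all $q$ sub-blocks count. The first one in which the paths differ falls under (iii), and each of the others scores at most $\alpha_{l-1}$. This completes the induction.

All paths start in the same state, so (iii) at level $L$ gives (C2).

*Step 4 (the reduction).* Let $(x,y)$ be a $p^{-5}$-solution. Write $y=p^{-2}\sum_\pi\lambda_\pi X^\pi$ as a convex combination, in any way. By (C2),

$$-p^{-3}\le Y(x)-\|Y\|\,\|x-y\|\le Y(y)\le-p^{-2}(1-\lambda_{\pi^*}).$$

Thus $\lambda_{\pi^*}\ge1-1/p>1/2$, and $y$ determines $\pi^*$.

Suppose that a protocol uses fewer than $p^{1/2-\gamma}$ rounds. Alice simulates the first group of agents, and Bob the second. Both simulate the cloud center, whose input is fixed, using public coins. In each round they exchange their agents' replies.

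They then find $\pi_k^*$ with probability at least $2/3$, using fewer than $k$ messages and $O(p^{b+3/2})$ bits. Fact C requires $\Omega(p^{b+2})$ bits, which is a contradiction for large $p$. □
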